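# Learning from Untrusted Batches Needs Exponentially Many Subset Counts

Claude

*Autonomous unpublished manuscript*

## Abstract

Qiao and Valiant showed that a distribution on $n$ elements can be learned to the optimal total variation error $O(\epsilon/\sqrt k)$ from batches of $k$ samples, an $\epsilon$ fraction of which are adversarial. Their algorithm uses only one statistic for each of the $2^n$ subsets $S$ of the domain: the histogram of the number of samples that a batch has in $S$. They asked whether polynomially many subsets, perhaps random ones, would suffice. We show that they do not. An algorithm that receives these histograms to inverse-polynomial accuracy needs $2^{\tilde\Omega(\min(n,k))}$ of them, even if it chooses the subsets adaptively and has unlimited computation. With polynomially many subsets and $n=k$, its error is at least $\epsilon k^{-1/3-o(1)}$. We then show that integer weights on the elements remove this barrier, but only with adaptivity. For small constant $\epsilon$, constant $r$ and $n\le k$, the best error attainable from $r$ rounds of polynomially many weighted counts is $\tilde\Theta(n^{1/(2r)}/\sqrt k)$.

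## 1 Introduction

Suppose that a company wants to learn how often each word is used, and that each of its users has typed $k$ words. A simple protocol is to announce a list of words and have each device report how many of its $k$ words are on the list. Honest reports follow a binomial distribution, and a small group of dishonest devices can barely move the peak of the resulting histogram. The company thus learns the total frequency of the list very accurately. How many lists must it announce to learn the whole distribution?

Qiao and Valiant [QV18] proved that announcing all $2^n$ lists gives total variation error $O(\epsilon/\sqrt k)$, where $n$ is the domain size and $\epsilon$ is the fraction of dishonest users. They also proved that no method does better. They proposed two routes to an efficient version: choose the subsets with a separation oracle, or use polynomially many random subsets. As they observed, few subsets suffice if the errors on different subsets are independent, and exponentially many are needed if the errors are arbitrary. A real adversary lies between these extremes, because one collection of bad batches must produce the errors on every subset at once. They considered it plausible that this constraint makes the approach work.

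We show that it does not, even when the learner sees entire histograms and picks each subset in light of the earlier ones. We also determine how much is gained by replacing subsets with weighted counts.

### 1.1 Summary of Results

Let $n\ge2$ and $\epsilon\in(0,1/2)$. A distribution $D$ on $[n]^k$ is an *$\epsilon$-contamination* of a distribution $p$ on $[n]$ if $D\ge(1-\epsilon)p^{\otimes k}$ entrywise. This is the model of [QV18] with identically distributed good batches and infinitely many sources.

A *query of weight $W$* is a function $v:[n]\to\{0,\dots,W\}$. Its *histogram* is the law of $v(x_1)+\dots+v(x_k)$ for $x\sim D$. An answer is *valid* if it is within a tolerance $\tau\in(0,1]$ of the histogram in every entry. Queries of weight $1$ are *subset queries*. An algorithm *achieves error $\delta$* if, for every $p$, every $\epsilon$-contamination of $p$ and every way of giving valid answers, its output is within total variation distance $\delta$ of $p$ with probability at least $3/5$.

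The first algorithm of [QV18] achieves error $O(\epsilon/\sqrt k)$, for $\epsilon<1/900$, with $2^n$ subset queries of tolerance $\Theta(\epsilon/k)$. Our main result shows how little this can be improved. Throughout, $N=\min(n-1,k)$ and $C$ is an absolute constant.

**Theorem 1.1.** *Let $\Lambda=\log_2(2nk/\tau)$. If an algorithm achieves error $\delta$ with $M$ adaptively chosen subset queries of tolerance $\tau$, then for every integer $J\ge1$,*
$$\delta\ \ge\ \frac{\epsilon}{\sqrt k}\left(\frac{N}{\log_2 2M}\right)^{J/(6J+2)}\Lambda^{-CJ}.$$

Taking $J=1$ shows that error $O(\epsilon/\sqrt k)$ requires $M\ge2^{N/\Lambda^{O(1)}-1}$ queries. For $k\ge n$, the number $2^n$ is therefore optimal up to a polylogarithmic factor in the exponent. Letting $J$ grow slowly shows that if $n\ge k$ and $n,M,1/\tau$ are polynomial in $k$, then $\delta\ge\epsilon k^{-1/3-o(1)}$.

Here is the idea of the construction. One element carries half of the probability mass. Every subset or its complement misses this element, so a bad source that multiplies all other probabilities by $1+T$ shifts the count of every nontrivial subset. No query can ignore the coordinate $T$. Now displace the target by $\xi$ in a hidden random direction. Once its first-order effect is cancelled, the displacement leaves a narrow spike at $T=0$, of weight proportional to $\xi^2$. The adversary buries the spike under bad sources whose displacement is $L$ times larger and whose range of $T$ is about $L^2$ times wider, and then repeats. When the range overtakes the displacement, isotropic noise can hide what remains.

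An initial displacement $\beta/\sqrt k$ is overtaken at scale $\beta^2/\sqrt k$. Hiding its direction takes about $\beta^2\log M$ dimensions, so the final noise has norm about $\beta^3\sqrt{(\log M)/k}$. This norm must be less than $1$, which explains the value $\beta\approx k^{1/6}$.

A weighted query can ignore $T$, by giving the heavy element an intermediate weight. Weighted queries face a different obstacle. An algorithm has *$r$ rounds* if it submits its queries in $r$ groups, each chosen after the earlier groups are answered.

**Theorem 1.2.** *Let $\Lambda=\log_2(2nkWM/\tau)$. If an $r$-round algorithm achieves error $\delta$ with $M$ queries of weight $W$ and tolerance $\tau$, then*
$$\delta\ \ge\ \frac{\epsilon\,N^{1/(2r)}}{\sqrt k}\,\Lambda^{-Cr}.$$

The case $r=1$ covers random subsets. When $n\ge k$, polynomially many of them give error $\tilde\Omega(\epsilon)$, which is essentially the error of pooling all the samples. The following theorem shows that the exponent $1/(2r)$ is correct for every fixed $r$.

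**Theorem 1.3.** *For $\epsilon\le1/10$ and every $r\ge1$, there is an $r$-round algorithm that achieves error*
$$O\left(\sqrt{r/k}\,\big(1+\epsilon\, n^{1/(2r)}\big)\right).$$
*Its number of queries, their weight, their inverse tolerance and its running time are all $\mathrm{poly}(n,k,r)$.*

Thus for constant $r$, $n\le k$ and $n^{-1/(2r)}\le\epsilon\le1/10$, the optimal error with polynomial resources is $\epsilon n^{1/(2r)}/\sqrt k$ up to polylogarithmic factors.

### 1.2 Related Work

**Learning from Untrusted Batches.** After [QV18], Chen, Li and Moitra [CLM20] obtained error $O(\epsilon\sqrt{\log(1/\epsilon)/k})$ in quasipolynomial time, and Jain and Orlitsky [JO20] obtained it in polynomial time. These algorithms discard or reweight individual batches according to their counts in many subsets jointly. Theorem 1.1 shows that such joint information cannot be replaced by the separate histograms of polynomially many subsets.

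**Statistical Query Lower Bounds.** Histogram entries are statistical queries in the sense of Kearns [Kea98]. The closest earlier lower bound is due to Kamath, Majid, Moitra, Mouzakis and Ullman [KMM+26]. They show that polynomially many statistical queries cannot achieve error $o(\epsilon\min\{1,\sqrt{\log(1/\epsilon)/k}\})$ if the adversary may also remove batches. Their bound allows arbitrary queries, and it exceeds the optimal error by at most a factor $\sqrt{\log(1/\epsilon)}$. Ours concern the queries proposed in [QV18] and their weighted versions, and exceed it by polynomial factors. Our adversary only adds batches, and each bad source draws i.i.d. samples from a distribution of its own.

Hiding a direction by matching moments is the method of Diakonikolas, Kane and Stewart [DKS17]. Dagan and Feldman [DF20] used moment matching to prove that interaction is necessary in other learning problems. We are not aware of an earlier use of the spreading along $T$ in Section 2.

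**Tomography and Filtering.** On our hard instance, subset queries are projections in a restricted cone of directions. Reconstruction from such projections is a classical ill-posed problem [Nat86]. Our algorithm combines three known ideas: Gaussian damping of outliers [LRV16], scoring outliers with a rapidly growing function of the covariance matrix [DHL19, DKPP22], and random Fourier features [RR07].

### 1.3 Future directions and discussion

Our lower bounds are unconditional statements about what approximate histograms reveal. They do not assert computational hardness for an algorithm that can read individual batches. Two quantitative questions remain.

**The exact power of few subsets.** We do not know whether error $\epsilon k^{-1/3}$ is attainable with polynomially many subset queries. Our construction also relies on a heavy element, and we do not know whether a similar bound holds for nearly uniform targets.

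**Many rounds.** For small constant $\epsilon$ and $n\le k\le\mathrm{poly}(n)$, our theorems show that $\Omega(\sqrt{\log n/\log\log n})$ rounds of polynomially many weighted queries are necessary for error $\tilde O(1/\sqrt k)$, and that $O(\log n)$ rounds suffice. This gap is open, as is the exact trade-off for $n\gg k$.

### 1.4 Organization of Paper

Sections 2, 3 and 4 prove Theorems 1.1, 1.2 and 1.3 respectively. Three technical lemmas are proved in Appendix A.

### 1.5 Notation

We write $\Delta$ for total variation distance and $\|\cdot\|$ for the Euclidean or operator norm. The pairing $\langle\cdot,\cdot\rangle$ is bilinear, also on complex vectors. We write $\delta_z$ for a point mass, $\mathcal N$ for a Gaussian law, and $\nu(F)=\int F\,d\nu$.

In both lower bounds, $t=\lceil C_0\Lambda\rceil$ for a sufficiently large absolute constant $C_0$. A quantity is *negligible* if its absolute value is at most $2^{-t}$ times a fixed polynomial in $t$ and $N$. A function is *tame* on a set $I\subseteq\mathbb C$ if it differs negligibly, uniformly on $I$, from a polynomial of degree less than $2t$. Cauchy's estimates give the following criterion:
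$$\text{an entire function bounded by }2\text{ on }\{|z|\le\ell\}\text{ is tame on }\{|z|\le\ell/4\}.\tag{1}$$

For $0<|l|\le t$ let $c_l=(-1)^{l+1}\binom{2t}{t+l}/\binom{2t}{t}$, so that $|c_l|\le1$. Define
$$\mathcal E_hF(z)=F(z)-\sum_{0<|l|\le t}c_lF(z+lh).$$
This is a multiple of the central difference of order $2t$, so it vanishes on polynomials of degree less than $2t$. Hence $\mathcal E_hF(z)$ is negligible if $F$ is tame on a set containing all the points $z+lh$, $|l|\le t$. It is always at most $(2t+1)\sup|F|$ in absolute value.

We use the following result of [QV18, Lemma 2.1]: there are two distributions on two elements, at distance $\epsilon/\sqrt{2k}$, that have a common $\epsilon$-contamination. Every algorithm therefore has error
$$\delta\ge\epsilon/\sqrt{8k}.\tag{2}$$

## 2 An Exponential Lower Bound for Subset Queries

In this section we prove Theorem 1.1. Let $\lambda=2\ln(20M)$ and $L=(N/\lambda)^{1/(6J+2)}$. If $L<t^8$, the theorem follows from (2) once $C$ is large enough. We therefore assume $L\ge t^8$, which also implies $J\le t$.

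**Lemma 2.1.** *There are a fixed pair $(p_*,D_*)$ and a random pair $(p_\sigma,D_\sigma)$ such that:*

1. *$D_*$ and $D_\sigma$ are $\epsilon$-contaminations of $p_*$ and $p_\sigma$ respectively.*
2. *$\Delta(p_\sigma,p_*)\ge\epsilon L^J/\big(16(J+2)\,t^{8J+7}\sqrt k\big)$.*
3. *For every $S\subseteq[n]$, with probability at least $1-1/(10M)$, the histograms of $S$ under $D_\sigma$ and $D_*$ differ by at most $\tau$ in every entry.*

**Proof of Theorem 1.1.** Run the algorithm with exact answers from $D_*$. Its queries are then independent of $\sigma$, so with probability at least $9/10$ all the answers are also valid for $D_\sigma$. An oracle for $D_\sigma$ may give these same answers for as long as they are valid. If $\delta<\Delta(p_\sigma,p_*)/2$, no output is correct for both targets. The two success probabilities then sum to at most $11/10$ on average over $\sigma$, so one of them is less than $3/5$ for some $\sigma$. Item 2 now gives the stated bound. ∎

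The construction uses three lemmas. The first is the standard random embedding of $\ell_2$ into $\ell_1$ (compare [FLM77]), with a bound on subset sums.

**Lemma 2.2.** *If $1\le d\le N/100$, there are $y_1,\dots,y_N\in\{\pm1\}^d$ such that*
$$\Big\|\sum_{i\in S}y_i\Big\|\le4\Big(|S|\sqrt{\ln N}+\sqrt{|S|d}\Big)\qquad\text{and}\qquad\frac1N\sum_{i=1}^N|\langle y_i,\sigma\rangle|\ge\frac14$$
*for all $S\subseteq[N]$ and all $\sigma\in\{\pm1/\sqrt d\}^d$.*

The second lemma moves a signed measure to a coarser grid, with a quadratic saving in mass.

**Lemma 2.3.** *Let $U$ be uniform on $\{l\xi:|l|\le t\}$. Let $\nu$ be a signed measure on $[-\xi/4,\xi/4]$ with $\int d\nu=\int x\,d\nu=0$. There is a signed measure $\nu'$ that agrees with $\nu$ on polynomials of degree at most $2t$ and satisfies*
$$|\nu'|\le48t\,\xi^{-2}\Big(\int x^2\,d|\nu|\Big)\,U.$$

The third lemma hides the position of an atom in isotropic noise. We call $\mu_z$ the *mask* of $z$ with ratio $\gamma$ and scale $K$, and $\mu_0$ the *base measure*.

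**Lemma 2.4.** *Let $0<\gamma\le1$ and $g\sim\mathcal N(0,K^2I_d)$. Let $\mu_0$ be the law of $lg$, where $l$ is independent and uniform on $\{\pm1,\dots,\pm t\}$. For every $z\in\mathbb R^d$ with $\|z\|\le\gamma K/t^2$, there is a probability measure $\mu_z$ such that:*

*(a) $\mu_z(E)\le2\mu_0(E)+2^{-t}$ for every event $E$.*

*(b) For every measurable $F:\mathbb R^d\to\mathbb C$ with $|F|\le1$,*
$$\big|(\delta_z+\gamma\mu_z-\delta_0-\gamma\mu_0)(F)\big|\le\mathbb E|\mathcal E_gF(z)|+\mathbb E|\mathcal E_gF(0)|+2^{1-t}.$$

**Proof of Lemma 2.1.** For $0\le j\le J$, define
$$w_j=\frac{(L^2/t^8)^j}{\sqrt k},\qquad\xi_j=\frac{L^{J+j}}{t^{8J+7}\sqrt k}.$$
These will be the range of $T$ and the displacement in the $j$th layer of bad sources. Both increase with $j$. Also set
$$d=\lfloor\lambda L^{2J+2}\rfloor,\qquad K=t^3\xi_J,\qquad\gamma=\frac{\epsilon}{J+2}.$$
Since $N=\lambda L^{6J+2}$, we have $\lambda\le d\le N/100$, and substitution gives
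$$t^4K=w_J,\qquad w_J\sqrt{d/N}\le\frac{t^{-8}}{\sqrt k},\qquad t^3\xi_{j+1}\sqrt{\lambda/d}\le w_j\quad(0\le j<J).\tag{3}$$
In particular $w_J\sqrt d\le t^{-8}$, because $N\le k$.

**The sources.** Fix $y_1,\dots,y_N$ as in Lemma 2.2. Call $(T,\theta)\in\mathbb R\times\mathbb R^d$ *admissible* if $|T|\le1/4$ and $|\langle y_i,\theta\rangle|\le1/4$ for all $i$. For admissible parameters, define
$$p_{T,\theta}(i)=\frac{1+T+\langle y_i,\theta\rangle}{2N}\qquad(i\in[N]),$$
and give the remaining mass to element $n$. For all other parameters, let $p_{T,\theta}=p_{0,0}$. A prior $\pi$ on $(T,\theta)$ defines the batch distribution $\int p_{T,\theta}^{\otimes k}\,d\pi$.

Let $\sigma$ be uniform on $\{\pm1/\sqrt d\}^d$, and take $p_*=p_{0,0}$ and $p_\sigma=p_{0,\gamma\xi_0\sigma}$. The latter parameters are admissible. Lemma 2.2 gives $\Delta(p_\sigma,p_*)\ge\gamma\xi_0/16$, which is item 2.

**The layers.** Let $U_j$ be uniform on $\{l\xi_j:|l|\le t\}$. Define the signed measures
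$$\nu_0=(1-\epsilon)\delta_{\gamma\xi_0}+\gamma\delta_{-(1-\epsilon)\xi_0}-(1-\epsilon+\gamma)\delta_0,\qquad\nu_j=\gamma(U_j-\delta_0)\quad(1\le j\le J).$$
Each $\nu_j$ has zero mass and zero first moment, is supported in $[-t\xi_j,t\xi_j]$, and has $\int x^2d|\nu_j|\le\gamma t^2\xi_j^2$. For $j<J$, apply Lemma 2.3 with $\xi=\xi_{j+1}=L\xi_j$. It gives $\nu_j'$ with the same moments as $\nu_j$ up to degree $2t$, and
$$|\nu'_j|\le48t^3\gamma L^{-2}\,U_{j+1}.$$

For the coordinate $T$, let $\kappa_j=\mathcal N(0,w_j^2)$ for $j\ge1$, and let $\kappa_0$ be the signed measure $\sum_lc_l\,\mathcal N(0,l^2w_0^2/t^6)$. We have $\mathcal N(0,w^2)\le(w'/w)\,\mathcal N(0,w'^2)$ whenever $w\le w'$. Therefore, for all $0\le j<J$,
$$|\kappa_j|\le2t^4\,\frac{w_{j+1}}{w_j}\,\kappa_{j+1}=\frac{2L^2}{t^4}\,\kappa_{j+1}.$$
The factors of $L$ cancel in the product, giving $|\kappa_j\otimes\nu_j'|\le(96/t)\,\gamma\,\kappa_{j+1}\otimes U_{j+1}$. Consequently
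$$\Gamma_j=\gamma\,\kappa_j\otimes U_j-\kappa_{j-1}\otimes\nu'_{j-1}\qquad(1\le j\le J)$$
is a nonnegative measure of mass $\gamma$, and $\Gamma_j\le2\gamma\,\kappa_j\otimes U_j$. We regard every measure on pairs $(T,\xi)$ as a measure on pairs $(T,\theta)$ by setting $\theta=\xi\sigma$.

**The two priors.** Let $\mu_z$ denote masks in $\mathbb R^d$ with ratio $1$ and scale $K$. They exist for $\|z\|\le t\xi_J$. Define
$$\pi_\sigma=(1-\epsilon)\delta_{(0,\gamma\xi_0\sigma)}+\gamma\delta_{(0,-(1-\epsilon)\xi_0\sigma)}+\sum_{j=1}^J\Gamma_j+\gamma\,\kappa_J\otimes\mathop{\mathbb E}_{\xi\sim U_J}\mu_{\xi\sigma},$$
$$\pi_*=(1-\epsilon+\gamma)\delta_{(0,0)}+\sum_{j=1}^J\gamma\,\kappa_j\otimes\delta_0+\gamma\,\kappa_J\otimes\mu_0.$$
Both are probability measures, and their batch distributions $D_\sigma$ and $D_*$ satisfy item 1. Their difference telescopes:
$$\begin{aligned}\pi_\sigma-\pi_*={}&\delta_0\otimes(\nu_0-\nu_0')+\sum_{j=1}^{J-1}\kappa_j\otimes(\nu_j-\nu_j')\\&+(\delta_0-\kappa_0)\otimes\nu_0'\\&+\gamma\,\kappa_J\otimes\mathop{\mathbb E}_{\xi\sim U_J}\big(\delta_{\xi\sigma}+\mu_{\xi\sigma}-\delta_0-\mu_0\big).\end{aligned}\tag{4}$$

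Both priors give negligible mass to inadmissible parameters. For $T$, this follows from $w_J\le t^{-8}$. On the line $\theta=\xi\sigma$, we have $|\langle y_i,\theta\rangle|\le t\xi_J\sqrt d\le1/4$. Under $\mu_0$, the variable $\langle y_i,\theta\rangle$ is a mixture of centered Gaussians with standard deviation at most $tK\sqrt d\le t^{-8}$. Lemma 2.4(a) transfers the resulting tail bound to the masks.

**What a subset sees.** Fix $S$. Complementing $S$ only reverses its histogram, and elements of zero mass are irrelevant. We may therefore assume $S\subseteq[N]$, and also that $S$ is nonempty. Put
$$x=\frac{|S|}{2N}\in\Big[\frac1{2k},\frac12\Big],\qquad a=\frac1{2N}\sum_{i\in S}y_i.$$
For admissible parameters, $p_{T,\theta}(S)=x+xT+\langle a,\theta\rangle$. By Lemma 2.2,
$$\|a\|\le t\big(x+\sqrt{xd/N}\big).\tag{5}$$
By Hoeffding's inequality, with probability at least $1-2e^{-\lambda/2}=1-1/(10M)$,
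$$|\langle a,\sigma\rangle|\le\|a\|\sqrt{\lambda/d}\le t\big(x\sqrt{\lambda/d}+\sqrt{x\lambda/N}\big).\tag{6}$$
Assume (6) from now on.

Fix a histogram entry $i$. Let $H(y)=\binom kiy^i(1-y)^{k-i}$ on $[0,1]$, and $H(y)=0$ elsewhere. Since inadmissible parameters have negligible mass, it suffices to show that $(\pi_\sigma-\pi_*)(F)$ is negligible for
$$F(T,\theta)=H\big(x+xT+\langle a,\theta\rangle\big).$$

**Smoothness.** Let $G_0(z)=H(x+z)$, and $G_j(z)=\mathbb E_{T\sim\kappa_j}H(x+xT+z)$ for $j\ge1$. We claim that
$$G_j\text{ is tame on }[-\rho_j,\rho_j],\qquad\text{where }\rho_j=\frac{w_jx+\sqrt{x/k}}{16}.\tag{7}$$

First let $|T|\le1/4$ and $y=x(1+T)$, so that $y(1-y)\ge x/4$. For complex $z$ with $|z|\le\frac12\sqrt{x/k}$, the Cauchy–Schwarz inequality bounds the polynomial defining $H$, at the point $y+z$, by
$$\big(|y+z|+|1-y-z|\big)^k\le\Big(1+\frac{|z|^2}{y(1-y)}\Big)^{k/2}\le2.$$
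For real $z$ with $|z|\le\frac18\sqrt{x/k}$, we have $y+z\in[0,1]$, because $x\ge1/(2k)$. By (1), the function $H(y+\cdot)$ is tame on this interval. Averaging over $T$, and discarding the negligible event $|T|>1/4$, shows that every $G_j$ is tame there. This proves (7) when $w_jx\le\sqrt{x/k}$, which includes the case $j=0$.

Otherwise $j\ge1$, and $G_j$ is the convolution of a function bounded by $1$ with a Gaussian of standard deviation $w_jx$. It is entire, and $|G_j(z)|\le\exp\big(|z|^2/(2w_j^2x^2)\big)$. By (1) it is tame for $|z|\le w_jx/4$, which again gives (7).

**Bounding the three lines of (4).** For $0\le j<J$, inequalities (3) and (6) give
$$t\xi_{j+1}|\langle a,\sigma\rangle|\le\frac{w_jx+\sqrt{x/k}}{t}\le\frac{\rho_j}2.\tag{8}$$
Here we used $t^3\xi_{j+1}\sqrt{\lambda/N}\le w_J\sqrt{d/N}\le1/\sqrt k$.

The $j$th term of the first line contributes $\int G_j(\xi\langle a,\sigma\rangle)\,d(\nu_j-\nu_j')(\xi)$. The measure $\nu_j-\nu'_j$ has total variation $O(1)$, is supported on $|\xi|\le t\xi_{j+1}$, and annihilates polynomials of degree less than $2t$. The contribution is negligible by (7) and (8).

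The second line contributes
$$\int\mathbb E_h\big[\mathcal E_{xh}G_0(\xi\langle a,\sigma\rangle)\big]\,d\nu_0'(\xi),\qquad h\sim\mathcal N(0,w_0^2/t^6).$$
Except with negligible probability, $|h|\le\sqrt{2t}\,w_0/t^3$, and then $t|xh|\le\rho_0/2$. By (8), all evaluation points then lie in $[-\rho_0,\rho_0]$. This contribution is therefore negligible.

For the third line, apply Lemma 2.4(b) to the function $\theta\mapsto G_J(\langle a,\theta\rangle)$. Except with negligible probability, $|\langle a,g\rangle|\le\sqrt{2t}\,K\|a\|$. In that case, for all $|\xi|\le t\xi_J$ and $|l|\le t$, (3) and (5) give
$$|\langle a,\xi\sigma+lg\rangle|\le t^2K\|a\|\le\frac{w_Jx+\sqrt{x/k}}t\le\rho_J.$$
By (7), both expectations in Lemma 2.4(b) are negligible.

Thus (6) implies that every entry of the two histograms differs negligibly, and hence by at most $\tau$. This proves item 3. ∎

## 3 A Lower Bound for Few Rounds

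In this section we prove Theorem 1.2. By (2), we may assume $N\ge2$ and $r\le\log_2N$. The hidden direction is now a tensor product of $r$ sign vectors, and we arrange that each round reveals only one factor. Let
$$b=\lfloor(N/2)^{1/r}\rfloor\ge\frac{N^{1/r}}4,\qquad d=b^r,\qquad\alpha=\frac{\epsilon\sqrt{b/k}}{r\,t^{4r+2}}.$$
Let $\sigma_1,\dots,\sigma_r$ be independent and uniform on $\{\pm1\}^b$, and let $\sigma_0$ be the scalar $1$.

**Lemma 3.1.** *There are batch distributions $D_0,\dots,D_r$ such that:*

1. *$D_j$ depends only on $\sigma_j,\dots,\sigma_r$.*
2. *$D_0$ and $D_1$ are $\epsilon$-contaminations of two distributions at distance $\alpha/2$.*
3. *For $0\le j<r$, every fixed $\sigma_{j+2},\dots,\sigma_r$ and every fixed $u\in\mathbb C^n$ with $\|u\|_\infty\le1$, the expectation of $|\langle D_j-D_{j+1},u^{\otimes k}\rangle|$ over $\sigma_j,\sigma_{j+1}$ is negligible.*

**Proof of Theorem 1.2.** Let $\omega=e^{2\pi i/(kW+1)}$. Entry $y$ of the histogram of a query $v$ is
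$$\frac1{kW+1}\sum_{h=0}^{kW}\omega^{-hy}\langle D,u_h^{\otimes k}\rangle,\qquad u_h(\cdot)=\omega^{hv(\cdot)}.$$
Item 3 therefore also holds for histogram entries.

Answer the first round exactly according to $D_r$, the second according to $D_{r-1}$, and so on. By item 1, the queries answered according to $D_s$ depend only on $\sigma_{s+1},\dots,\sigma_r$ and on the algorithm's randomness. Item 3 applies to these queries for every $j<s$. Sum over $j$, the $M$ queries and their $kW+1$ entries, and apply Markov's inequality. With probability at least $9/10$, all answers are valid for both $D_0$ and $D_1$. As in the proof of Theorem 1.1, this forces $\delta\ge\alpha/4$. ∎

**Proof of Lemma 3.1.** Identify $2d\le n$ of the domain elements with $[b]^r\times\{\pm1\}$. For $\theta\in\mathbb R^{[b]^r}$, let $p_\theta(i,\pm1)=(1\pm\theta_i)/(2d)$ if $\|\theta\|_\infty\le1$, and let $p_\theta=p_0$ otherwise. Every source will use a parameter of the form
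$$\theta=\alpha\,z_0\,z_1\otimes\dots\otimes z_r,\qquad z_0\in\mathbb R,\quad z_1,\dots,z_r\in\mathbb R^b.$$

**The distributions.** Let $m_0=1-\epsilon$, and $m_j=\epsilon/r$ for $j\ge1$. For $0\le j<r$, apply Lemma 2.4 in the space of $z_j$, with ratio $\gamma_j=\epsilon/(rm_j)\le1$ and scale $K_j=t^2\|\sigma_j\|/\gamma_j$. Thus $K_0\le t^2r/\epsilon$, and $K_j=t^2\sqrt b$ for $j\ge1$. Write $\mu^j$ for the base measure and $\mu^j_{\sigma_j}$ for the mask of $\sigma_j$.

Let $Q_j(\nu)$ be the batch distribution obtained by independently drawing $z_i\sim\mu^i$ for $i<j$ and $z_j\sim\nu$, and setting $z_i=\sigma_i$ for $i>j$. Extend $Q_j$ linearly to signed measures. Note that
$$Q_j(\delta_0)=p_0^{\otimes k}\qquad\text{and}\qquad Q_j(\mu^j)=Q_{j+1}(\delta_{\sigma_{j+1}}).$$
Define
$$D_j=\Big(\sum_{i<j}m_i\Big)p_0^{\otimes k}+m_jQ_j(\delta_{\sigma_j})+\frac\epsilon r\sum_{i=j}^{r-1}Q_i(\mu^i_{\sigma_i}).$$
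These are probability distributions, and they satisfy item 1. Item 2 holds with the targets $p_{\alpha\sigma_1\otimes\dots\otimes\sigma_r}$ and $p_0$. Moreover,
$$D_j-D_{j+1}=m_j\,Q_j\big(\delta_{\sigma_j}+\gamma_j\mu^j_{\sigma_j}-\delta_0-\gamma_j\mu^j\big).\tag{9}$$

**What a query sees.** Write $u(i,\pm1)=u_i^+\pm u_i^-$. Let $\bar u=\frac1d\sum_iu_i^+$ and $s^2=\frac1d\sum_i|u_i^-|^2$, so that $|\bar u|^2+s^2\le1$. Write $u^-=s\sqrt d\,a$ for a unit vector $a\in\mathbb C^{[b]^r}$. If $\|\theta\|_\infty\le1$, then
$$\langle p_\theta^{\otimes k},u^{\otimes k}\rangle=f(\zeta),\qquad\text{where }f(\zeta)=\Big(\bar u+\frac{s\zeta}{\sqrt k}\Big)^k\text{ and }\zeta=\sqrt{k/d}\,\langle a,\theta\rangle.$$
By Cauchy–Schwarz, $|f(\zeta)|\le(1+|\zeta|^2/k)^{k/2}$. By (1), $f$ is tame on the disc $|\zeta|\le1/4$.

**Proof of item 3.** Condition on $z_0,\dots,z_{j-1}$ in (9), and apply Lemma 2.4(b) to $z_j\mapsto\langle p_\theta,u\rangle^k$. Since $\zeta$ is linear in $z_j$, it suffices to prove the following. Except with negligible probability over $z_0,\dots,z_{j-1},g,\sigma_j,\sigma_{j+1}$, we have $\|\theta\|_\infty\le1$ and $|\zeta|\le1/4$ for all
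$$z_j\in\{lg,\ \sigma_j+lg:\ |l|\le t\}.$$

Gaussian tail bounds give $\|z_i\|_\infty\le t^2K_i$ for all $i\le j$, except with negligible probability. Then
$$\|\theta\|_\infty\le\alpha\,\frac{t^4r}\epsilon\,(t^4\sqrt b)^{r-1}\le\sqrt{d/k}\le1.$$

To bound $\zeta$, contract the tensor $a$ with one factor at a time, and track the Euclidean norm of its entries. Each of the $r-j-1$ fixed sign vectors multiplies the norm by at most $\sqrt b$. An independent vector of random signs or standard Gaussians multiplies it by at most $\sqrt{2t}$, except with probability $4de^{-t}$. This follows from the sub-Gaussian tail bound for the real and imaginary parts of each entry of the contraction.

Hence $\sigma_{j+1}$ contributes a factor of at most $\sqrt{2t}$, and each $z_i$ with $i\le j$ contributes at most $\sqrt{2t}(1+tK_i)\le t^2K_i$. Altogether,
$$|\zeta|\le\alpha\sqrt{k/b^r}\cdot b^{(r-j-1)/2}\cdot\sqrt{2t}\cdot\frac{t^4r}\epsilon\,(t^4\sqrt b)^j\le\alpha\sqrt{k/b}\;\frac{r\,t^{4r+1}}\epsilon=\frac1t.\qquad∎$$

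## 4 A Matching Algorithm

In this section we prove Theorem 1.3. Write $D$ as a mixture of a good batch, drawn from $p^{\otimes k}$ with probability $1-\epsilon$, and a bad batch. Let $X\in\mathbb R^n$ be the vector of counts of a batch, divided by $\sqrt k$. Then $\|X\|\le\sqrt k$. For a good batch, $X$ has mean $\mu=\sqrt k\,p$ and covariance at most $P=\mathrm{diag}(p)$. Let $Z=X-X'$, where $X'$ comes from an independent batch.

The first lemma says that weighted queries can imitate Gaussian damping of outliers.

**Lemma 4.1.** *Let $0\preceq A\preceq nI$. One round of polynomially many queries, of polynomial weight and inverse-polynomial tolerance, yields the following to any prescribed inverse-polynomial accuracy, with probability at least $1-1/(10r)$:*

1. *The matrix $\Sigma(A)=\mathbb E\big[e^{-Z^\top AZ/2}ZZ^\top\big]$.*
2. *A point $c$ with $(c-\mu)^\top A(c-\mu)\le18\,\mathrm{tr}(AP)+2$.*
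3. *The values $\mathbb E[w(X)]$ and $\mathbb E[w(X)X]$, where $w(X)=e^{-(X-c)^\top A(X-c)}$.*

**Proof of Lemma 4.1.** Let $v\in\mathbb R^n$ have polynomial norm. Shift, scale and round its entries to obtain integer weights. Since every batch has exactly $k$ samples, one query gives the law of a variable that is inverse-polynomially close to $\langle v,X\rangle$, up to inverse-polynomial $\ell_1$ error. This lets us estimate $\Phi(v)=\mathbb E\,e^{i\langle v,X\rangle}$. Since $\|X\|\le\sqrt k$, finite differences also give $\nabla\Phi(v)$ and $\nabla^2\Phi(v)$.

For item 2, let $v_1,\dots,v_n$ be an orthonormal eigenbasis of $A$. Let $\langle v_i,c\rangle$ be a median of the estimated law of $\langle v_i,X\rangle$. By Chebyshev's inequality, $|\langle v_i,X-\mu\rangle|\le3\sqrt{v_i^\top Pv_i}$ with probability at least $\frac9{10}\cdot\frac89=\frac45$ under $D$. Hence
$$|\langle v_i,c-\mu\rangle|\le3\sqrt{v_i^\top Pv_i}+1/n.$$
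Squaring, multiplying by the eigenvalues and summing gives item 2.

For items 1 and 3, use the identities
$$\Sigma(A)=-\mathop{\mathbb E}_{v\sim\mathcal N(0,A)}\nabla^2|\Phi|^2(v),$$
$$\big(\mathbb E[w],\ \mathbb E[wX]\big)=\mathop{\mathbb E}_{v\sim\mathcal N(0,2A)}e^{-i\langle v,c\rangle}\big(\Phi(v),\ -i\nabla\Phi(v)\big).$$
The integrands are polynomially bounded, so polynomially many samples of $v$ suffice by Hoeffding's inequality. A union bound over a net makes the last two estimates hold simultaneously for all $c$ in a ball of polynomial radius. All queries can therefore be submitted before $c$ is known. ∎

In the algorithm below, $B_+$ denotes the positive part of a symmetric matrix $B$.

**Algorithm 1.**

1. Set $A_1=I/r$. During the first round, also query the singletons to obtain $u_i$ within $1/n$ of $2\,\mathbb E[X_i]/\sqrt k+2/n$. Let $U=\mathrm{diag}(u)$.
2. In round $j=1,\dots,r$, apply Lemma 4.1 to $A_j$. Form a symmetric matrix $B_j$ with $0\preceq B_j-U^{-1/2}\Sigma(A_j)U^{-1/2}\preceq I$. Let $C_j=(B_j-3jI)_+^{\,j}$ and $\Psi_j=\mathrm{tr}\,C_j$.
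3. After round $j<r$, set $A_{j+1}=A_j+U^{-1/2}C_jU^{-1/2}/(r\Psi_j)$, or $A_{j+1}=A_j$ if $\Psi_j=0$.
4. Using the function $w$ of round $r$, estimate $\hat\mu=\mathbb E[wX]/\mathbb E[w]$. Return a distribution closest in $\ell_1$ to the estimate of $\hat\mu/\sqrt k$.

**Proof of Theorem 1.3.** We have $u_i\ge\max(p_i,1/n)$ and $\sum_iu_i\le5$. It follows that $A_j\preceq nI$ and $\mathrm{tr}(A_jP)\le1$ for all $j\le r$. Assume that all $r$ uses of Lemma 4.1 succeed, which has probability at least $9/10$.

**Progress in each round.** Let $E_j$ be the contribution to $U^{-1/2}\Sigma(A_j)U^{-1/2}$ of the pairs $(X,X')$ that include a bad batch. Pairs of good batches contribute at most $2I$. Since $A_{j+1}\succeq A_j$, we obtain
$$0\preceq E_{j+1}\preceq E_j\preceq B_j\preceq E_j+3I.$$
A pair includes a bad batch with probability at most $2\epsilon$, and $ye^{-y/2}\le1$ for $y\ge0$. Therefore
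$$\mathrm{tr}\big(U^{1/2}A_jU^{1/2}E_j\big)\le2\epsilon.\tag{10}$$
For $j=1$, this gives $\Psi_1\le\mathrm{tr}\,E_1\le2\epsilon rn$.

Now let $(\lambda_i,v_i)$ be the eigenpairs of $E_{j+1}$. Since $v_i^\top B_jv_i\ge\lambda_i$, Jensen's inequality gives $v_i^\top C_jv_i\ge(\lambda_i-3j)_+^j$. Using $B_{j+1}\preceq E_{j+1}+3I$ first and (10) last,
$$\Psi_{j+1}\le\sum_i(\lambda_i-3j)_+^{j+1}\le\sum_i\lambda_i\,v_i^\top C_jv_i=\mathrm{tr}(C_jE_{j+1})\le2\epsilon r\,\Psi_j.$$
Hence $\Psi_r\le(2\epsilon r)^rn$, and
$$\|E_r\|\le\|B_r\|\le3r+2\epsilon r\,n^{1/r}.\tag{11}$$

**Accuracy of the output.** Write $\|z\|_U=\|U^{-1/2}z\|$. Let $m_g$ and $m_b$ be the means of $w$ on good and on bad batches. Let $\mu_g$ and $\mu_b$ be the corresponding $w$-weighted means of $X$.

For a good batch, $\mathbb E(X-c)^\top A_r(X-c)\le21$, so $m_g\ge e^{-21}$ by Jensen's inequality. Since $P\preceq U$, Cauchy–Schwarz gives $\|\mu_g-\mu\|_U\le1/m_g=O(1)$.

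Next, $w(X)w(X')\le e^{-Z^\top A_rZ/2}$. Keeping only the pairs in which $X$ is bad and $X'$ is good, and applying Jensen's inequality, we get
$$\epsilon(1-\epsilon)\,m_bm_g\,\|\mu_b-\mu_g\|_U^2\le\|E_r\|.$$
The point $\hat\mu$ is a convex combination of $\mu_g$ and $\mu_b$ in which $\mu_b$ has weight $O(\epsilon m_b)$. Since $m_b\le1$, it follows that $\|\hat\mu-\mu_g\|_U=O\big(\sqrt{\epsilon\|E_r\|}\big)$. By (11),
$$\|\hat\mu-\mu\|_1\le\sqrt5\,\|\hat\mu-\mu\|_U=O\Big(\sqrt r\,\big(1+\epsilon n^{1/(2r)}\big)\Big).$$
Since $\mathbb E[w]=\Omega(1)$, Lemma 4.1 determines $\hat\mu$ to within $1$ in $\ell_1$. After division by $\sqrt k$, passing to a closest distribution at most doubles the error. ∎

## A Technical Lemmas

**Proof of Lemma 2.2.** Choose the $y_i$ independently and uniformly. Take a $\frac12$-net of the unit sphere with at most $5^d$ points. For a net point $v$ and a set $S$ of size $s\ge1$, Hoeffding's inequality gives
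$$\Pr\Big[\sum_{i\in S}\langle y_i,v\rangle>2\sqrt{s(d+s\ln N)}\Big]\le e^{-2d}N^{-2s}.$$
These probabilities sum to at most $1/(N-1)$ over all $v$ and $S$. The norm of a vector is at most twice its largest inner product with a net point, so the first property holds outside these events.

For a fixed $\sigma$, the variable $Y=|\langle y_i,\sigma\rangle|$ has $\mathbb EY^2=1$ and $\mathbb EY^4\le3$. Hölder's inequality gives $\mathbb EY\ge1/\sqrt3$. Since $Y\ge0$, we have $\mathbb Ee^{-hY}\le e^{-h\mathbb EY+h^2/2}$ for $h\ge0$. The average of $N$ independent copies of $Y$ is therefore below $1/4$ with probability at most
$$e^{-N(1/\sqrt3-1/4)^2/2}\le e^{-N/20}.$$
Finally, $2^de^{-N/20}+1/(N-1)<1$, so some choice has both properties. ∎

**Proof of Lemma 2.3.** By scaling, take $\xi=1$. Let $P_l$ be the Lagrange basis polynomials for the nodes $-t,\dots,t$, and set $\nu'(\{l\})=\nu(P_l)$. Then $\nu'$ and $\nu$ agree on polynomials of degree at most $2t$. Explicitly,
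$$P_0(z)=\prod_{j=1}^t\Big(1-\frac{z^2}{j^2}\Big),\qquad P_l(z)=\pm c_l\,\frac z{z-l}\,P_0(z)\quad(l\ne0).$$
On the complex disc $|z|\le1/2$, each of these is bounded by $e^{\pi^2/24}\le2$. For real $|x|\le1/4$, Cauchy's estimates give
$$|P_l(x)-P_l(0)-P_l'(0)x|\le2\sum_{j\ge2}(2|x|)^j\le16x^2.$$
Since $\nu$ annihilates affine functions, $|\nu'(\{l\})|\le16\int x^2d|\nu|$. The lemma follows from $U(\{l\})\ge1/(3t)$. ∎

**Proof of Lemma 2.4.** Let $\mathcal N_l=\mathcal N(0,l^2K^2I)$, and let $\phi_l$ be the density of $\mathcal N(z,l^2K^2I)$ with respect to $\mathcal N_l$. Define
$$R_l=\frac{2tc_l}\gamma(1-\phi_l),\qquad\tilde\mu=\frac1{2t}\sum_{0<|l|\le t}(1+R_l)\,\mathcal N_l.$$
The signed measure $\tilde\mu$ has mass $1$, and
$$(\delta_z+\gamma\tilde\mu-\delta_0-\gamma\mu_0)(F)=\mathbb E\big[\mathcal E_gF(z)-\mathcal E_gF(0)\big].\tag{12}$$

We show that $\tilde\mu$ is nearly nonnegative. Under $\mathcal N_l$, the variable $\phi_l$ has the law of $e_h=e^{hY-h^2/2}$, where $Y$ is standard Gaussian and $h=\|z\|/(|l|K)\le\gamma/t^2$. Nelson's inequality [Nel73] states that the Ornstein–Uhlenbeck operator with correlation $\rho\le1/\sqrt{t-1}$ is a contraction from $L^2$ to $L^t$ of Gaussian measure. This operator maps $e_{h/\rho}-1$ to $e_h-1$. Taking $\rho=1/\sqrt t$ gives
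$$\|\phi_l-1\|_{L^t}\le\big(e^{th^2}-1\big)^{1/2}\le2h\sqrt t.$$
Hence $\|R_l\|_{L^t}\le4/\sqrt t\le1/2$, that is, $\mathcal N_l(|R_l|^t)\le2^{-t}$.

Since $(1+R_l)_-\le|R_l|^t$, the negative part of $\tilde\mu$ has mass at most $2^{-t}$. Let $\mu_z$ be the positive part of $\tilde\mu$, rescaled to have mass $1$. Then $|\mu_z-\tilde\mu|$ has mass at most $2^{1-t}$, and (12) gives (b). The bound $1+R_l\le2+|R_l|^t$ gives (a). ∎
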